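# A short proof of the convergence rate of Vorob'ev level set estimates under Gaussian process models

Claude

*Autonomous unpublished manuscript*

**Abstract** Chevalier, Ginsbourger, Bect and Molchanov estimate the excursion set of a centred stationary Gaussian process by a Vorob'ev expectation with a constrained threshold. For a deterministic design and a finite measure, they proved that the mean misclassified volume is $O(s\sqrt{|\log s|})$ as the largest Kriging standard deviation $s$ tends to zero. We prove this result in a few lines, with an explicit constant, by conditioning on the Kriging residual. No truncation, tail inequality or tuning parameter is needed. We then show that the logarithm cannot be removed in general, but disappears when the Vorob'ev volume equation is solved exactly. We also give a bound for adaptive designs, for continuous processes on compact domains.

## 1 Introduction

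When a function $f : D \subset \mathbb{R}^d \to \mathbb{R}$ is expensive to evaluate, the region where it exceeds a level $T$ has to be inferred from few values. If $f$ is modelled by a Gaussian process (GP), this region becomes a random set. Chevalier, Ginsbourger, Bect and Molchanov [4] proposed to estimate it by its conditional Vorob'ev expectation. Their main result [4, Proposition 1] is a convergence rate for this estimate, under a constraint on the Vorob'ev threshold.

Their proof adapts that of Vazquez and Piera-Martinez [9] for the plug-in estimate. It conditions on the observations, introduces a window around $T$, and treats the two types of error in turn. The density of the Kriging mean controls the inside of the window, a Gaussian tail inequality controls the outside, and the width is tuned to balance the two. The rate can also be derived from Avikainen's $L^p$ inequality for indicator functions [1, Theorem 3.4], at the cost of estimating Gaussian moments and tuning $p$. Later works give qualitative consistency results for plug-in reconstructions [2] and for certain adaptive strategies [3, 8].

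Here we condition on the Kriging *residual*. Once it is fixed, a point can be misclassified only if the Kriging mean falls in a known interval, so the density bound alone completes the proof.

The ingredients are not new. The density bound is used in [4, 9], and the independence of the simple Kriging mean and its residual is classical. The remark that a misclassification forces the prediction error to exceed the distance to the threshold is standard for plug-in classifiers [5, Chapter 2]. The closest argument we know is that of Giles and Haji-Ali [6, Proposition 2.2] for nested Monte Carlo. They combine this remark with a density bound and Chebyshev's inequality, and obtain a rate with no logarithmic loss. Our contribution is the arrangement of these ingredients, which we have not found in the literature on Vorob'ev estimates.

Section 2 fixes the notation, and Section 3.1 contains the entire proof of the result of [4]. The rest is complementary: Section 3.2 examines the logarithmic factor, and Section 4 treats adaptive designs.

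## 2 The Vorob'ev expectation in the Kriging framework

Let $\mu$ be a finite Borel measure on $D$. Let $\xi$ be a jointly measurable, centred, stationary GP on $D$ with variance $s_0^2>0$, and put
$$\Gamma=\{x\in D:\xi(x)\ge T\}.$$
Until Section 4, the design points $x_1,x_2,\dots$ are deterministic. We write $\mathscr A_n$ for the observations $(x_i,\xi(x_i))_{i\le n}$, and
$$m_n(x)=\mathbb E(\xi(x)\mid\mathscr A_n),\qquad s_n^2(x)=\operatorname{Var}(\xi(x)\mid\mathscr A_n),\qquad s_n^{\max}=\sup_{x\in D}s_n(x).$$

The Kriging mean $m_n(x)$ is the orthogonal projection of $\xi(x)$ onto the span of $\xi(x_1),\dots,\xi(x_n)$. Hence $s_n(x)$ is deterministic and, as uncorrelated jointly Gaussian variables,
$$m_n(x)\sim\mathscr N\big(0,s_0^2-s_n^2(x)\big)\quad\text{and}\quad \xi(x)-m_n(x)\sim\mathscr N\big(0,s_n^2(x)\big)\quad\text{are independent.}\tag{1}$$

**Definition 1** (see [4, 7]). The *coverage function* of $\Gamma$ is $p_n(x)=\mathbb P(x\in\Gamma\mid\mathscr A_n)$, and its *$\alpha$-quantile* is $Q_{n,\alpha}=\{x\in D: p_n(x)\ge\alpha\}$. The *Vorob'ev expectation* is $Q_{n,\alpha_n^*}$, where the *Vorob'ev threshold* $\alpha_n^*$ is a function of $\mathscr A_n$ solving the volume equation
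$$\mu(Q_{n,\alpha_n^*})=\mathbb E(\mu(\Gamma)\mid\mathscr A_n).\tag{2}$$
When (2) has no solution, one requires instead that $\mu(Q_{n,\beta})\le\mathbb E(\mu(\Gamma)\mid\mathscr A_n)\le\mu(Q_{n,\alpha_n^*})$ for all $\beta>\alpha_n^*$.

Let $\Phi$ be the standard normal distribution function. We have $p_n=\Phi((m_n-T)/s_n)$ where $s_n>0$, and $p_n=\mathbb 1_{m_n\ge T}$ where $s_n=0$. Thus, for $0<\alpha<1$,
$$Q_{n,\alpha}=\{x\in D: m_n(x)-\Phi^{-1}(\alpha)\,s_n(x)\ge T\}.\tag{3}$$

The estimate analysed in [4] is $Q_{n,\alpha_n}$, where $\alpha_n$ is the Vorob'ev threshold constrained so that
$$\kappa_n:=\Phi^{-1}(\alpha_n)\quad\text{satisfies}\quad|\kappa_n|\le\kappa_n^{\max},\tag{4}$$
for a deterministic sequence $\kappa_n^{\max}\ge 0$. One way to enforce (4) is to *clip* $\Phi^{-1}(\alpha_n^*)$ to the interval $[-\kappa_n^{\max},\kappa_n^{\max}]$. Our proof does not depend on how (4) is enforced.

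## 3 Convergence of the level set estimate

### 3.1 Consistency result

The second assertion below is Proposition 1 of [4].

**Proposition 1** *In the setting of Section 2, let $\alpha_n$ be any random threshold satisfying (4). Whenever $s_n^{\max}<s_0$,*
$$\mathbb E\big(\mu(Q_{n,\alpha_n}\,\Delta\,\Gamma)\big)\;\le\;\mu(D)\,\frac{(1+\kappa_n^{\max})\,s_n^{\max}}{\sqrt{s_0^2-(s_n^{\max})^2}}.\tag{5}$$
*In particular, if $s_n^{\max}\to0$ and $\kappa_n^{\max}=O\big(\sqrt{|\log s_n^{\max}|}\big)$, then*
$$\mathbb E\big(\mu(Q_{n,\alpha_n}\,\Delta\,\Gamma)\big)=O\Big(s_n^{\max}\sqrt{|\log s_n^{\max}|}\Big),$$
*and $\mu(Q_{n,\alpha_n}\,\Delta\,\Gamma)\to0$ in mean.*

*Proof.* Fix $x\in D$ and write $m=m_n(x)$, $s=s_n(x)$ and $r=\xi(x)-m$. If $x\in Q_{n,\alpha_n}\,\Delta\,\Gamma$, then by (3) the level $T$ lies between $m+r$ and $m-\kappa_n s$, so that
$$|m-T|\le|r|+\kappa_n^{\max}s .$$
By (1), $m$ is independent of $r$, and its density is at most $1/\sqrt{2\pi(s_0^2-s^2)}$. Conditioning on $r$ and using $\mathbb E|r|\le s$, we get
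$$\mathbb P(x\in Q_{n,\alpha_n}\,\Delta\,\Gamma)\;\le\;\frac{2\,\mathbb E\big(|r|+\kappa_n^{\max}s\big)}{\sqrt{2\pi(s_0^2-s^2)}}\;\le\;\frac{(1+\kappa_n^{\max})\,s_n^{\max}}{\sqrt{s_0^2-(s_n^{\max})^2}}.$$
Integrating over $x$ gives (5). The rate follows, since the denominator tends to $s_0$ and $1+\kappa_n^{\max}=O\big(\sqrt{|\log s_n^{\max}|}\big)$. ∎

### 3.2 The logarithmic factor

In (5), a logarithm can enter only through $\kappa_n^{\max}$. For the plug-in estimate $Q_{n,1/2}=\{m_n\ge T\}$ we may take $\kappa_n^{\max}=0$, and the rate is $O(s_n^{\max})$. This removes the logarithm from the bound of [9] in the case of simple Kriging. The intrinsic Kriging setting of [9] is more general, and we do not treat it. The improved rate passes to the Vorob'ev expectation, clipped or not, when the volume equation is solved exactly.

**Proposition 2** *In the setting of Section 2, assume that (2) holds almost surely for every $n$, and let $\alpha_n$ be a random threshold lying between $1/2$ and $\alpha_n^*$, endpoints included. Then*
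$$\mathbb E\big(\mu(Q_{n,\alpha_n}\,\Delta\,\Gamma)\big)\le2\,\mathbb E\big(\mu(Q_{n,1/2}\,\Delta\,\Gamma)\big),$$
*which is $O(s_n^{\max})$ if $s_n^{\max}\to0$.*

*Proof.* Put $M=Q_{n,1/2}$. The quantiles are nested and $M$ is determined by $\mathscr A_n$, so (2) gives
$$\mu(Q_{n,\alpha_n}\,\Delta\,M)\le\big|\mu(Q_{n,\alpha_n^*})-\mu(M)\big|=\big|\mathbb E\big(\mu(\Gamma)-\mu(M)\mid\mathscr A_n\big)\big|\le\mathbb E\big(\mu(M\,\Delta\,\Gamma)\mid\mathscr A_n\big).$$
Now take expectations in the triangle inequality $\mu(Q_{n,\alpha_n}\,\Delta\,\Gamma)\le\mu(Q_{n,\alpha_n}\,\Delta\,M)+\mu(M\,\Delta\,\Gamma)$. The rate follows by applying (5) to $M$. ∎

Without (2), the rate of Proposition 1 can be attained, even by the clipped Vorob'ev threshold.

*Example 1.* Take $D=\{0\}\cup\{1/k:k\ge1\}$, the design $x_n=1/n$, the Dirac measure $\mu=\delta_0$, and the covariance $\exp(-|x-y|)$. By the Markov property, $s_n^2(x)=1-\exp(-2(1/n-x))$ for $x\le 1/n$, and all other points of $D$ have been observed. Hence $s:=s_n(0)=s_n^{\max}\to0$.

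Write $m=m_n(0)$ and $r=\xi(0)-m$. Since $0<p_n(0)<1$, Definition 1 gives $\alpha_n^*=p_n(0)$, that is, $\Phi^{-1}(\alpha_n^*)=(m-T)/s$. Clip this value at $\kappa_n^{\max}=\sqrt{|\log s|}$. On the event
$$\{T-\kappa_n^{\max}s\le m<T\}\cap\{r\le0\}$$
the clipping has no effect, and $0\in Q_{n,\alpha_n}\setminus\Gamma$. By (1), the probability of this event is asymptotic to $\tfrac12\Phi'(T)\,s\sqrt{|\log s|}$. The rate of Proposition 1 is therefore optimal over the class of all finite measures.

## 4 Extension to adaptive designs

An adaptive version of Proposition 1 is left as an open question in [4]. Suppose now that each $x_{n+1}$ is a measurable function of $\mathscr A_n$, that $D$ is compact, and that $\xi$ has continuous paths. It remains true that, given $\mathscr A_n$, the variable $\xi(x)$ has distribution $\mathscr N(m_n(x),s_n^2(x))$, with $m_n$ and $s_n$ given by the Kriging formulae at the realised design (see [3] and [8, Proposition 3.1]). So (3) still holds. However, $s_n$ is now random and (1) may fail. We therefore use the density of $\xi(x)$ in place of that of $m_n(x)$.

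**Proposition 3** *In this setting, let $\alpha_n\in(0,1)$ be a measurable function of $\mathscr A_n$, and let $\kappa_n=\Phi^{-1}(\alpha_n)$. For every $\varepsilon>0$,*
$$\mathbb E\big(\mu(Q_{n,\alpha_n}\,\Delta\,\Gamma)\big)\le2\mu(D)\Big[\frac{\varepsilon}{s_0}+\mathbb P\big((1+|\kappa_n|)\,s_n^{\max}>\varepsilon\big)\Big].$$

*Proof.* Fix $x$ and write $m=m_n(x)$, $s=s_n(x)$, $h=2(1+|\kappa_n|)s$ and $\mathbb P_n=\mathbb P(\,\cdot\mid\mathscr A_n)$. We first show that
$$\mathbb P_n(x\in Q_{n,\alpha_n}\,\Delta\,\Gamma)\le\tfrac65\,\mathbb P_n\big(|\xi(x)-T|\le h\big).\tag{6}$$
The left side vanishes if $s=0$. Otherwise, let $g$ be the $\mathscr N(m,s^2)$ density.

If $x\notin Q_{n,\alpha_n}$, the left side of (6) is $\mathbb P_n(\xi(x)\ge T)$. By (3), every $t\ge T$ satisfies $t-m\ge-|\kappa_n|s$, whence
$$\frac{g(t+h)}{g(t)}=\exp\Big(-\frac{h\,(h+2(t-m))}{2s^2}\Big)\le\exp(-2)<\frac16 .$$
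Integrating over $t\ge T$ gives $\mathbb P_n(\xi(x)\ge T+h)\le\frac16\mathbb P_n(\xi(x)\ge T)$, which implies (6). If $x\in Q_{n,\alpha_n}$, the left side of (6) is $\mathbb P_n(\xi(x)<T)$. Every $t<T$ then satisfies $m-t\ge-|\kappa_n|s$, and the same argument applies to $g(t-h)/g(t)$.

Taking expectations in (6), and recalling that $\xi(x)\sim\mathscr N(0,s_0^2)$, we obtain
$$\mathbb P(x\in Q_{n,\alpha_n}\,\Delta\,\Gamma)\le\frac65\Big[\frac{4\varepsilon}{\sqrt{2\pi}\,s_0}+\mathbb P(h>2\varepsilon)\Big].$$
Since $4/\sqrt{2\pi}<5/3$ and $h\le2(1+|\kappa_n|)s_n^{\max}$, integration over $x$ completes the proof. ∎

The estimate is thus consistent in mean whenever $(1+|\kappa_n|)s_n^{\max}\to0$ in probability. If this quantity is almost surely bounded by a deterministic $\varepsilon_n>0$, the mean error is at most $2\mu(D)\varepsilon_n/s_0$.

## 5 Conclusion

Conditioning on the Kriging residual reduces the convergence theorem of [4] to a bound on the probability that a Gaussian variable falls in an interval. The resulting inequality is explicit, and it shows that the logarithm in the rate comes only from the range allowed for the threshold. For adaptive designs, our bound is useful only when the largest Kriging variance is small. We have not verified this for any particular strategy. Strategies that concentrate their points near the boundary of $\Gamma$ would probably be better analysed through the pointwise inequality (6).
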